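# Exponential Lower Bounds for Aggregate Constraint Homotopy Paths and a Characterization of Polynomially Traceable Penalty Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic barrier path of a linear program can be traced with polynomially many line segments. We show that aggregating the constraints destroys this property. For odd $n$, we construct linear programs with $n$ variables, $O(n)$ constraints, and polynomial size, on which every polygonal curve within distance $t$ of the aggregate or flattened aggregate constraint homotopy path has at least $2^{(n-1)/2}$ segments. Here $t$ is the homotopy parameter. The bound holds for every smoothing factor, provided the initial complementarity product lies in a range fixed in advance. We then consider all differentiable convex separable penalty functions $\psi$ whose derivative increases from $0$ to $\infty$, strictly where it is positive. The paths of $\psi$ can be traced in a constant-factor primal-dual neighborhood with polynomially many segments if and only if $\psi'(-s)$ equals $1/s$ up to polylogarithmic factors. In particular, the exponential penalty, the entropy regularization, and the inverse barriers have no polynomial bound. The lower bounds concern methods that stay near the path.

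## 1. Introduction

The problem studied here is the linear program

$$\min\ f(x)=c^Tx\quad\text{s.t.}\quad g(x)=Ax-b\le 0,\tag{1}$$

where $x\in R^n$ and $g=(g_1,\dots,g_m)^T$. It is the simplest problem to which the homotopy and penalty methods of nonlinear programming apply, so a lower bound for (1) limits these methods in general.

The combined homotopy of Feng et al. [1] has one multiplier for each constraint. Yu et al. [2] replaced the $m$ constraints by a single one, using the aggregate, or exponential penalty, function of [3, 4]. Zhou and Yu [5] flattened this function, so that only nearly active constraints have to be differentiated. Their homotopies have the form

$$H(x,\lambda,t)=\begin{pmatrix}(1-t)\big(\nabla f(x)+\lambda\sum_iW_i(g(x),t)\nabla g_i(x)\big)+t(x-x^0)\\ \lambda\,\Phi(g(x),t)+t\mu\end{pmatrix}=0,\tag{2}$$

where $\Phi(z,t)$ approximates $\max_iz_i$, the $W_i$ are weights, and $\mu=-\lambda^0\Phi(g(x^0),1)$. It is proved in [2, 5] that a path of zeros leads to a KKT point. Aggregation makes each step along the path cheaper, but these papers do not determine its effect on the number of steps.

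The same question arises for the separable penalty path

$$x(t)\in\arg\min_x\Big\{c^Tx+t\sum_{i=1}^m\psi\big(g_i(x)/t\big)\Big\}.\tag{3}$$

Its convergence as $t\downarrow0$ is well understood; see [6, 7] for $\psi=\exp$ and [8] for general $\psi$. For $\psi(z)=-\ln(-z)$, the parameter $t$ can be halved in $O(\sqrt m)$ steps, a bound that goes back to Renegar [9]. For the inverse barriers $\psi(z)=(-z)^{-r}$, den Hertog et al. [10] obtained bounds that are not polynomial in the input size. For the entropy path, which is dual to the exponential penalty path, the bounds of Straszak and Vishnoi [11] grow with the subdeterminants of the constraint matrix. To our knowledge, it has not been decided whether these paths admit polynomial bounds.

The known lower bounds are of two kinds. The first counts the breakpoints of exact piecewise linear paths, for the simplex method [12, 13], parametric linear programming [14], and certain regularization paths [15, 16]. The second kind is the closest to this paper. Allamigeon et al. [17] showed that exponentially many segments may be needed in a wide neighborhood of the logarithmic barrier path, and [18] extends this to all self-concordant barriers. Those examples have coefficients of exponential bit length, so they exclude only strongly polynomial bounds. The examples of Deza et al. [19] have exponentially many constraints.

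Following [17], we measure a path by the number of pieces needed to follow it. We prove three results.

1. The paths of (2) require exponentially many pieces on linear programs of polynomial size, for the aggregate functions of [2, 5] and a wider class, when $\mu$ lies in a prescribed range. For fixed odd $n$, the number can be of order $m^{(n-1)/2}$ (Theorem 9).
2. Among the penalty functions of Assumption 10, the path (3) is polynomially traceable in a constant-factor primal-dual neighborhood exactly when $\psi$ is almost logarithmic (Theorem 15).
3. For the exponential penalty, the lower bound holds with data of $O(\ln n)$ bits, while totally unimodular problems have polynomially traceable paths (Theorem 17).

Our construction composes sawtooth functions, as in [20, 21]. It uses two variables for each sawtooth, as the deformed products of [13] do. The additional idea is that a constraint with a large complementarity product can drive a whole chain of sawteeth with small products. The logarithm escapes because it makes all these products equal.

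Section 2 builds the chain. Section 3 applies it to (2), Section 4 treats (3), and Section 5 gives conclusions. Some notation and a counting lemma come first.

We write $\Omega=\{x\mid g(x)\le0\}$, $\Omega^0=\{x\mid g(x)<0\}$, $s=-g(x)$, and $z_{\max}=\max_iz_i$. The norm $\|\cdot\|$ is Euclidean. The size of a problem with rational data is its binary encoding length.

**Definition 1.** Problem (1) is *regular* if $\Omega^0\ne\emptyset$ and its optimal set is nonempty and bounded.

Equivalently, $A$ has rank $n$, and there are a slack vector $\hat s>0$ and a vector $\hat y>0$ with $A^T\hat y=-c$. If the size is at most $L$, their entries can be taken in $[2^{-L_1},2^{L_1}]$, where $L_1\ge L$ is polynomial in $L$ [22, Chapter 10].

**Definition 2.** A continuous arc has *order* $d$ if, for every affine function, the arc splits into at most $d$ subarcs on which that function is monotone. A *crossing of height* $a>0$ of a continuous real function is an interval at whose two ends the function is at most $-a$ and at least $a$, in either order.

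A line segment has order $1$, and a polynomial predictor of degree $d$ has order $d$.

**Lemma 3.** *If an affine function has $N$ nonoverlapping crossings of height $a$ along a continuous curve, then the curve cannot consist of fewer than $N/d$ arcs of order $d$.*

*Proof.* Truncate the function to $[-a,a]$. Its total variation is then at least $2aN$ on the curve and at most $2ad$ on each arc. □

## 2. The Folding Constraints

Fix positive integers $K,q$ and a sign $\delta\in\{-1,1\}$, and put $Q=16q^2$. The variables are $u=(\eta,\xi_1,\dots,\xi_K,w_1,\dots,w_K)\in R^{2K+1}$, and $\xi_0$ abbreviates $\delta\eta-2$. Define

$$F(u)=\eta+\sum_{k=1}^KQ^{-k}w_k,\qquad \ell_{kj}(u)=2jq\,\xi_{k-1}-j^2-\frac{(-1)^j}{4}\xi_k-w_k,\tag{4}$$

for $1\le k\le K$ and integers $|j|\le q$. Let $M_k^+$ and $M_k^-$ be the maxima of $\ell_{kj}$ over even and odd $j$, respectively.

**Proposition 4.** *Let $\eta\ge0$.*

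*(1) If all $\ell_{kj}\le0$ and $F\le B$ with $B\ge0$, then $\|u\|_\infty\le4(B+1)Q^K$.*

*(2) If all $M_k^\pm\ge-1/4$, then $F\le2\eta+1$.*

*Proof.* (1) The inequalities $\ell_{k0}\le0$ and $\ell_{k,1}+\ell_{k,-1}\le0$ give $w_k+1\ge|\xi_k|/4$. Hence all terms on the left of $\eta+\sum_kQ^{-k}(w_k+1)\le B+1$ are nonnegative, and the bound follows.

(2) Using the parity of $j$ for which $(-1)^j\xi_k=|\xi_k|$, we get
$$w_k\le\tfrac14+2q^2|\xi_{k-1}|-\tfrac14|\xi_k|.$$
Multiply by $Q^{-k}$ and sum. Since $2q^2/Q=1/8$, the coefficients of $|\xi_1|,\dots,|\xi_K|$ are negative. Thus $F\le\eta+1/60+|\xi_0|/8\le2\eta+1$. □

Stationarity alone forces both parity classes to carry weight at every level.

**Proposition 5.** *Let $\gamma>0$ and $z_0,z_{kj}\ge0$ satisfy*

$$\Big\|\nabla_u\Big(\gamma F-z_0\eta+\sum_{k,j}z_{kj}\ell_{kj}\Big)\Big\|_\infty\le\frac{\gamma Q^{-K}}{32}.\tag{5}$$

*Then*

*(1) $\sum_jz_{kj}\le2\gamma Q^{-k}$ for each $k$;*

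*(2) for each $k$, the inequality $z_{kj}\ge\gamma Q^{-k}/(16q)$ holds for some even $j$ and for some odd $j$;*

*(3) $\gamma/2\le z_0\le3\gamma/2$.*

*Proof.* Let $Z_k^+$ and $Z_k^-$ be the sums of $z_{kj}$ over even and odd $j$. Put $Z_k=Z_k^++Z_k^-$ and $Z_{K+1}=0$.

(1) The $w_k$-component of (5) gives $\frac{31}{32}\gamma Q^{-k}\le Z_k\le\frac{33}{32}\gamma Q^{-k}$.

(2) The $\xi_k$-component gives
$$|Z_k^+-Z_k^-|\le8q^2Z_{k+1}+\tfrac18\gamma Q^{-K}\le\tfrac{41}{64}\gamma Q^{-k}.$$
Hence $Z_k^\pm\ge\frac{21}{128}\gamma Q^{-k}\ge\gamma Q^{-k}/8$. Each parity class has at most $q+1\le2q$ members.

(3) The $\eta$-component gives $|z_0-\gamma|\le2q^2Z_1+\gamma/32\le\gamma/2$. □

**Proposition 6.** *Suppose that $|M_k^\pm|\le1/4$ for all $k$ along a continuous curve on which $\xi_0$ has a crossing of height $1$. Then $\xi_K$ has $(2q)^K$ nonoverlapping crossings of height $1$.*

*Proof.* A crossing of $\xi_{k-1}$ contains $2q+1$ points, in monotone order, at which $\xi_{k-1}=i/q$ for $i=-q,\dots,q$. At such a point $2jq\xi_{k-1}-j^2=i^2-(j-i)^2$, so
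$$M_k^+-M_k^-=(-1)^i-\xi_k/2.$$
The left side is at most $1/2$ in absolute value, and therefore $(-1)^i\xi_k\ge1$. Each crossing of $\xi_{k-1}$ thus contains $2q$ nonoverlapping crossings of $\xi_k$. Induction on $k$ completes the proof. □

## 3. The Aggregate Constraint Homotopy Path

### 3.1. Admissible Aggregate Functions

Let $\theta\in(0,1]$ be the smoothing factor and put $\tau=\theta t$. The aggregate function of [2] and the flattened function of [5] are

$$\Phi(z,t)=\tau\ln\sum_ie^{z_i/\tau},\qquad \Phi(z,t)=\tau\ln\Big(\sum_i\varphi(z_i,t)e^{z_i/\tau}+e^{-\varepsilon/\tau}\Big).\tag{6}$$

Here $\varepsilon=c_1t+c_2$ with $c_1,c_2>0$. The cutoff $\varphi$ equals $0$ for $z\le-\alpha\varepsilon$ and $1$ for $z\ge-\varepsilon$, where $\alpha>1$. Both polynomial cutoffs in [5] satisfy $0\le\partial\varphi/\partial z\le3/((\alpha-1)\varepsilon)$. The weights are $W=\nabla_z\Phi$, except that the modified method of [5] omits the terms containing $\partial\varphi/\partial z$.

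We need only the following properties.

**Definition 7.** Let $\kappa\ge1$. A pair $(\Phi,W)$ is *$\kappa$-admissible* if, for all $z\in R^m$ and $0<t\le1/\kappa$,

(1) $W\ge0$ and $\|W\|_1\le\kappa$;

(2) whenever $\Phi(z,t)\ge-1/\kappa$,
$$z_{\max}\le\Phi\le z_{\max}+\kappa t,\qquad\|W\|_1\ge1/\kappa,\qquad W_i\,(z_{\max}-z_i)^2\le\kappa t^2\quad\text{for all } i.$$

**Proposition 8.** *For every $\theta\in(0,1]$, the aggregate, flattened, and modified flattened pairs are $\kappa$-admissible whenever*
$$\kappa\ge\max\Big\{m+1,\ \frac{3}{(\alpha-1)c_2},\ \frac{2+\ln(m+1)}{c_2}\Big\}.$$

*Proof.* For the flattened pair,
$$W_i=\big(\varphi+\tau\,\partial\varphi/\partial z\big)(z_i,t)\,e^{(z_i-\Phi)/\tau},\qquad 0\le\tau\,\partial\varphi/\partial z\le1.$$
The terms containing $\varphi$ sum to at most $1$. The derivative vanishes unless $z_i\le-\varepsilon\le\Phi$. Hence $\|W\|_1\le m+1$.

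If $z_{\max}<-\varepsilon$, then $\Phi\le-c_2+\ln(m+1)/\kappa<-1/\kappa$. So $\Phi\ge-1/\kappa$ implies $\varphi(z_{\max},t)=1$ and
$$z_{\max}\le\Phi\le z_{\max}+\tau\ln(m+1).$$
A maximal component then has weight at least $1/(m+1)$. Also $W_i\le2e^{-(z_{\max}-z_i)/\tau}$, which gives $W_i(z_{\max}-z_i)^2\le2\tau^2\le\kappa t^2$.

The same estimates hold when the derivative terms are omitted. They are immediate for the first function in (6). □

### 3.2. The Lower Bound

Given positive integers $K,q,\kappa$, take $\delta=1$ and $G=2^{22}\kappa^8Q^{2K}$. With $u=G^2x$, consider

$$\begin{aligned}\min\quad&f(x)=G^{-3}F(u)\\ \text{s.t.}\quad&g_0=-G^{-3}\eta\le0,\qquad g_{kj}=G^{-2}\ell_{kj}(u)\le0,\qquad g_*=f(x)-3\kappa\le0.\end{aligned}\tag{7}$$

This problem has $n=2K+1$ variables and $m=K(2q+1)+2$ constraints. Each coefficient has $O(K\ln(2q)+\ln\kappa)$ bits. By Proposition 4(1),

$$\|x\|_\infty\le16\kappa GQ^K\qquad\text{for }x\in\Omega.\tag{8}$$

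All constraints are at most $-\kappa$ at the point with $\eta=\kappa G^3$, $\xi_1=\dots=\xi_K=0$, $w_1=2q^2\eta+\kappa G^2$, and $w_k=\kappa G^2$ for $k\ge2$. Thus $\Omega$ is a bounded convex set with a Slater point, and (7) satisfies the assumptions of the convergence theorem in [5].

**Theorem 9.** *Let $(\Phi,W)$ be $\kappa$-admissible, $x^0\in\Omega$, and $1/\kappa\le\mu\le\kappa$. Let $(x(r),\lambda(r),t(r))$ be a continuous curve of solutions of (2) for problem (7), with $x(r)\in\Omega$ and $\lambda(r),t(r)>0$, that starts at $t=1$ and reaches $t=1/(10\kappa^2G^3)$. Then every continuous curve $\tilde x$ with*
$$\|\tilde x(r)-x(r)\|\le t(r)\quad\text{for all }r$$
*requires at least $(2q)^K/d$ arcs of order $d$.*

*Proof.* Put $t_*=18\kappa^2/G^3$, and consider any point of the curve with $t\le t_*$. Define $y_i=\lambda W_i$ and $\gamma=(1+y_*)/G$. The first equation of (2) becomes
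$$\nabla_u\Big(\gamma F-\frac{y_0}{G}\eta+\sum_{k,j}y_{kj}\ell_{kj}\Big)=-\frac{t}{1-t}(x-x^0),$$
where $\gamma$ and $y$ are held fixed in the differentiation. By (8), the maximum norm of the right side is at most
$$2t_*\cdot32\kappa GQ^K=\frac{1152\kappa^3Q^K}{G^2}\le\frac{Q^{-K}}{32G}\le\frac{\gamma Q^{-K}}{32}.$$
Proposition 5 applies with $z_0=y_0/G$ and $z_{kj}=y_{kj}$. Together with $y_*\le\gamma G$, it gives

$$y_0\ge\gamma G/2\ge1/2,\qquad\|y\|_1\le3\gamma G.\tag{9}$$

Since $\|W\|_1\le\kappa$, we have $\lambda\ge1/(2\kappa)$. The second equation of (2) now gives $-\Phi=t\mu/\lambda\le2\kappa^2t\le1/\kappa$, so Definition 7(2) applies. It yields
$$\lambda\le3\kappa\gamma G,\qquad-g_{\max}\le3\kappa^2t,\qquad y_i(g_{\max}-g_i)^2\le3\kappa^2\gamma Gt^2.$$
Because $y_i\le3\gamma G$, every constraint with $y_i>0$ satisfies

$$0\le-g_i\le7\kappa^2t\sqrt{\gamma G/y_i}.\tag{10}$$

We apply (10) to the three kinds of constraints in (7).

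For the folding constraints supplied by Proposition 5(2), it gives

$$|M_k^\pm|\le28\kappa^2G^2t_*\sqrt{qGQ^K}=504\kappa^4\sqrt{qQ^K/G}\le\tfrac14.\tag{11}$$

For $g_0$, it gives, by (9),

$$\eta\le10\kappa^2G^3t.\tag{12}$$

For $g_*$, note that (11), (12), and Proposition 4(2) imply $f\le20\kappa^2t+G^{-3}\le1$, so $-g_*\ge2$. If $y_*\ge1$, then $\gamma G\le2y_*$, and (10) gives $-g_*\le10\kappa^2t<2$, a contradiction. Therefore $\gamma G\le2$ and $\lambda\le6\kappa$. It follows that

$$G^{-3}\eta=-g_0\ge-g_{\max}\ge-\Phi=\frac{t\mu}{\lambda}\ge\frac{t}{6\kappa^2}.\tag{13}$$

Take the part of the curve that ends when $t$ first equals $1/(10\kappa^2G^3)$ and begins at the last preceding point with $t=t_*$. On this part $t\le t_*$. At its beginning $\xi_0=\eta-2\ge1$ by (13), and at its end $\xi_0\le-1$ by (12). By (11) and Proposition 6, $\xi_K$ has $(2q)^K$ nonoverlapping crossings of height $1$.

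Replacing $x$ by $\tilde x$ changes $\xi_K$ by at most $G^2t_*\le1/2$. The same intervals are therefore crossings of height $1/2$ for $\tilde x$, and Lemma 3 applies. □

*Remarks.* (i) For $q=1$, the bound is $2^{(n-1)/2}$ segments with $(3n+1)/2$ constraints. For fixed odd $n$ and growing $q$, it is of order $m^{(n-1)/2}$. The logarithmic barrier path of the same problem needs $O(\sqrt m)$ segments to halve $t$, while all the crossings above occur within $O(1+\ln\kappa)$ halvings.

(ii) Problem (7) does not depend on $\theta$. Decreasing $\theta$, as the convergence theory of [5] may require, does not remove the crossings. The range allowed for $\mu$ can be exponentially wide, since only $\ln\kappa$ enters the size.

(iii) The distance $t$ corresponds to the tracking tolerance of the procedure in [5], which is kept below the homotopy parameter.

## 4. Separable Penalty Paths

### 4.1. The Neighborhood of the Path

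**Assumption 10.** The function $\psi$ is convex and continuously differentiable on $(-\infty,\zeta)$, where $0\le\zeta\le\infty$. Its derivative tends to $0$ at $-\infty$, tends to $\infty$ at $\zeta$, and is strictly increasing where it is positive.

This includes the logarithmic and inverse barriers, the modified barrier $-\ln(1-z)$, the exponential penalty, and the quadratic penalty $\max\{z,0\}^2$. For $y>0$, define $\sigma$ and $p$ by

$$\psi'(-\sigma(y))=y,\qquad p(y)=y\,\sigma(y).\tag{14}$$

The function $\sigma$ is continuous and strictly decreasing, and it is everywhere positive exactly when $\zeta=0$.

The path (3) is described by $A^Ty=-c$ and $y_i=\psi'(g_i(x)/t)$. A constraint with multiplier $y_i>0$ therefore has slack $t\sigma(y_i)$ and complementarity product $tp(y_i)$.

**Definition 11.** For $\beta>1$, let $\mathcal N_\beta$ be the set of $(x,y,t)$ with $t>0$ and $A^Ty=-c$ such that, for every $i$,

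$$\rho_iy_i=\psi'\big(\rho_i'\,g_i(x)/t\big)\quad\text{for some }\rho_i,\rho_i'\in[1/\beta,\beta].\tag{15}$$

The *gap* of such a point is $\sum_iy_i|g_i(x)|$. We call $\psi$ *polynomially traceable in $\mathcal N_\beta$* if there is a polynomial $\pi$ with the following property. For every $L$ and every regular problem of size at most $L$, some polygonal curve in $\mathcal N_\beta$ with at most $\pi(L)$ segments joins a point with $t=2^L$ to a point with gap at most $2^{-L}$.

For the logarithmic barrier, (15) is the usual wide neighborhood $t/\beta^2\le y_is_i\le\beta^2t$. For the exponential penalty, suppose that the Newton correction $\Delta x$ for (3) satisfies $\|A\Delta x\|_\infty\le t/2$. Then $(x,y,t)\in\mathcal N_2$ with $y_i=e^{g_i(x)/t}(1+(A\Delta x)_i/t)$.

In the rest of this section Assumption 10 is in force, and implied constants may depend on $\psi$ and $\beta$.

### 4.2. Unequal Complementarity Products

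For positive rationals $Y_0,\dots,Y_K$, consider

$$\min\ F(u)\quad\text{s.t.}\quad g_0=-\frac{\eta}{Y_0}\le0,\qquad g_{kj}=\frac{\ell_{kj}(u)}{Q^kY_k}\le0.\tag{16}$$

It is strictly feasible, and hence regular by Proposition 4(1). Put
$$S_0=\min\Big\{|\sigma(y)|\ \Big|\ \frac{Y_0}{2\beta}\le y\le2\beta Y_0\Big\},\qquad S_k=\max\Big\{|\sigma(y)|\ \Big|\ \frac{Y_k}{16q\beta}\le y\le2\beta Y_k\Big\}\quad(k\ge1).$$
The condition needed for the lower bound is

$$Y_0S_0\ge12\beta^2Q^kY_kS_k,\qquad k=1,\dots,K.\tag{17}$$

It implies $S_0>0$, so $\sigma$ has constant sign on the interval defining $S_0$. We take $\delta$ to be this sign and put $t_*=3\beta/(Y_0S_0)$.

**Proposition 12.** *Suppose that (17) holds. If a continuous curve $(u,y,t)$ in $\mathcal N_\beta$ for problem (16) starts with $t\ge t_*$ and ends with gap at most $1/2$, then its $u$-component requires at least $(2q)^K/d$ arcs of order $d$.*

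*Proof.* At any point of $\mathcal N_\beta$, apply Proposition 5 with $\gamma=1$, $z_0=y_0/Y_0$, and $z_{kj}=y_{kj}/(Q^kY_k)$. We obtain

$$Y_0/2\le y_0\le3Y_0/2,\qquad\sum_jy_{kj}\le2Y_k,\tag{18}$$

and each parity class contains an index with $y_{kj}\ge Y_k/(16q)$.

By (15) and the monotonicity of $\psi'$, all indices satisfy $g_{kj}\le\beta tS_k$, and the indices just singled out satisfy $g_{kj}\ge-\beta tS_k$. Hence, by (17),

$$|M_k^\pm|\le\beta tQ^kY_kS_k\le\frac{t}{4t_*}.\tag{19}$$

For $g_0$, condition (15) reads $\eta=tY_0\sigma(\rho_0y_0)/\rho_0'$. Therefore

$$\delta\eta\ge tY_0S_0/\beta=3t/t_*.\tag{20}$$

At the end of the curve, $y_0|\eta|/Y_0\le1/2$, so $|\eta|\le1$. There $\xi_0\le-1$, and $t<t_*$ by (20). At the last point with $t=t_*$, (20) gives $\xi_0\ge1$. Between these two points $t\le t_*$, so (19), Proposition 6, and Lemma 3 prove the claim. □

**Proposition 13.** *Condition (17) can be met in each of the following cases.*

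*(1) If $\zeta>0$ and $q=1$, then for every $K$ the $Y_k$ can be chosen with $O(K)$ bits and with $t_*\le1$.*

*(2) If $\zeta=0$ and $a,a'>0$ satisfy $p(a)\ge1536\beta^4qQ^Kp(a')$, then the $Y_k$ can be chosen with $O(1+\ln q+|\ln a|+|\ln a'|)$ bits and with $t_*\le12\beta^2/p(a)$.*

*Proof.* (1) Choose $\bar y$ with $\sigma(\bar y)<0$. Take $Y_1=\dots=Y_K=1$ and $Y_0=C\cdot16^K$, where $C\ge2\beta\bar y$ is an integer. Then $S_0\ge|\sigma(\bar y)|$, while $S_1=\dots=S_K$ does not depend on $K$. A sufficiently large constant $C$ gives both conclusions.

(2) Choose powers of two with
$$\frac a{4\beta}\le Y_0\le\frac a{2\beta},\qquad16q\beta a'\le Y_1=\dots=Y_K\le32q\beta a'.$$
Since $\sigma$ is positive and decreasing, $Y_0S_0\ge p(a)/(4\beta)$ and $Y_kS_k\le32q\beta\,p(a')$ for $k\ge1$. These give (17) and the bound on $t_*$. □

### 4.3. Comparable Complementarity Products

Suppose now that $\psi'>0$ everywhere and that (1) is regular. Up to a constant, the objective in (3) is $\sum_i\big(\hat y_is_i+t\psi(-s_i/t)\big)$. Each term is strictly convex and tends to $\infty$ as $s_i\to\infty$. Its derivative tends to $-\infty$ at the other end of its domain. Hence (3) has a unique minimizer, which lies in the open domain and depends continuously on $t$. On this path we write $\sigma_i=\sigma(y_i)=s_i/t$.

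**Proposition 14.** *Let $\psi'>0$ and let (1) be regular.*

*(1) The segment between two points $(x,y,t)$ and $(x',y',t')$ of the path lies in $\mathcal N_\beta$ if, for every $i$, at least one of $y_i/y_i'$ and $\sigma_i/\sigma_i'$ belongs to $[1/\beta,\beta]$.*

*(2) Let $\beta\le2$ and $p_0>0$. Suppose that $p_0\le p(y_i(t))\le\Gamma p_0$ for all $i$ and all $t\in[T,2T]$. Then the points of the path at $2T$ and $T$ can be joined in $\mathcal N_\beta$ by at most $2\lceil2\sqrt{m\Gamma}/(\beta-1)\rceil$ segments.*

*Proof.* (1) Along the segment, the pair (multiplier, slack divided by $t$) stays in the rectangle with opposite corners $(y_i,\sigma_i)$ and $(y_i',\sigma_i')$. The graph of $\sigma$ joins these corners inside the rectangle. It can therefore be reached by changing only one coordinate, and we choose a coordinate whose range is within a factor $\beta$. This is (15).

(2) Let $f^*$ be the optimal value of (1) and put $h(t)=b^Ty(t)+f^*$. The slacks are positive, so duality gives $0\le h(t)\le y^Ts\le m\Gamma p_0t$.

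Let $t'<t$. Since $A^T(y-y')=0$, both $(y-y')^Ts$ and $(y-y')^Ts'$ equal $h(t)-h(t')$. Hence

$$\sum_i(y_i-y_i')(\sigma_i'-\sigma_i)=\Big(\frac1{t'}-\frac1t\Big)\big(h(t)-h(t')\big).\tag{21}$$

Every term on the left is nonnegative, so $h$ is nondecreasing.

Put $J=\lceil2\sqrt{m\Gamma}/(\beta-1)\rceil$. Divide $[T,2T]$ into $J$ intervals of equal length, and also into $J$ intervals with equal increments of $h$. The common refinement has at most $2J$ intervals. On each of them the right side of (21) is at most
$$\frac1{JT}\cdot\frac{2m\Gamma p_0T}{J}\le\frac{(\beta-1)^2p_0}{2}.$$
If the condition in item 1 failed for some $i$, say with $y_i>\beta y_i'$ and $\sigma_i'>\beta\sigma_i$, then the $i$th term of (21) would exceed $(\beta-1)^2y_i\sigma_i/\beta\ge(\beta-1)^2p_0/2$. This is impossible, and the opposite ordering is symmetric. □

### 4.4. The Characterization

**Theorem 15.** *Under Assumption 10, the following are equivalent.*

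*(1) $\psi$ is polynomially traceable in $\mathcal N_\beta$ for some $\beta>1$.*

*(2) $\psi$ is polynomially traceable in $\mathcal N_\beta$ for every $\beta>1$.*

*(3) $\psi$ is almost logarithmic, that is, there are constants $C,\nu>0$ such that*

$$\frac{1}{C(1+|\ln s|)^{\nu}}\le s\,\psi'(-s)\le C(1+|\ln s|)^{\nu}\qquad\text{for all }s>0.\tag{22}$$

*Proof.* Up to the value of $C$, condition (22) is equivalent to

$$C^{-1}(1+|\ln y|)^{-\nu}\le p(y)\le C(1+|\ln y|)^{\nu}\qquad\text{for all }y>0.\tag{23}$$

Indeed, either condition implies that $\sigma$ maps $(0,\infty)$ onto itself, and that $1+|\ln y|$ and $1+|\ln\sigma(y)|$ are within a constant factor of each other. Clearly item 2 implies item 1.

*Item 1 implies item 3.* Fix $\beta$, suppose that (23) fails, and take $q=1$.

If $\zeta>0$, Propositions 12 and 13(1) give problems of size polynomial in $K$ that require $2^K$ segments.

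If $\zeta=0$, then $p$ is positive and continuous. So for each $\nu$ there are points $y$, with $R=1+|\ln y|$ arbitrarily large, at which $p(y)/p(1)\notin[R^{-\nu},R^\nu]$. Let $\{a,a'\}=\{1,y\}$, ordered so that $p(a)\ge p(a')$. Let $K$ be the largest integer with $1536\beta^416^K\le R^\nu$.

For large $R$, Proposition 13(2) gives a problem of size $O(K^2(K+R))$, which is at most $L=\lceil R^2\rceil$. Moreover $t_*\le12\beta^2/p(1)\le2^L$. By Proposition 12, this problem requires $2^K$ segments, which is at least a constant times $L^{\nu/8}$. Since $\nu$ is arbitrary, no polynomial bound exists.

*Item 3 implies item 2.* We may assume $\beta\le2$. Take a regular problem of size at most $L$. Let $L'\ge L$ and $2^{-L'}\le t\le2^L$, and put $R=\max_i|\ln y_i(t)|$. The identity $(y-\hat y)^T(s-\hat s)=0$ and (23) give
$$\hat y^Ts+\hat s^Ty=y^Ts+\hat y^T\hat s\le mCt(1+R)^\nu+m4^{L_1}.$$
For an index attaining $R$, either $y_i=e^R$ or $s_i\ge te^R/(C(1+R)^\nu)$. All terms on the left are positive, so
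$$e^R\le2^{O(L_1+L')}(1+R)^{2\nu},\qquad\text{and hence}\qquad R=O(L_1+L').$$

Let $L'$ be a sufficiently large constant multiple of $L$. Then the gap at $t=2^{-L'}$ is at most $mC(1+R)^\nu2^{-L'}\le2^{-L}$. By (23), the ratio $\Gamma$ of the largest to the smallest value of $p(y_i(t))$ on $[2^{-L'},2^L]$ is bounded by a polynomial in $L$. Applying Proposition 14(2) to each of the $L+L'$ halvings of $t$ completes the proof. □

The classical barrier method minimizes $c^Tx+t\sum_i\omega(s_i)$, so its path satisfies $y_i=-t\omega'(s_i)$. For this method we define traceability as in Definition 11, replacing (15) by $s_i>0$ and $\rho_i'y_i=-t\omega'(\rho_is_i)$.

**Corollary 16.** *Let $\omega$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\omega'(0+)=-\infty$ and $0\le\omega'(\infty)\le\infty$. For any $\beta>1$, its paths are polynomially traceable if and only if (22) holds with $-s\,\omega'(s)$ in the middle.*

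*Proof.* Let the columns of $\tilde A$ be a basis of $\ker A^T$ of polynomial size, and write the solutions of $A^Ty=-c$ as $y=\hat y-\tilde Av$. The dual of (1) is
$$\min\ -b^T\tilde Av\quad\text{s.t.}\quad\tilde Av-\hat y\le0.$$
This is a regular problem of polynomial size whose slacks are $y$ and whose multipliers are $s$. It may have no variables, which does not affect the proofs above.

The correspondence is affine, preserves the gap, and can be applied in both directions. It identifies the neighborhood for $\omega$ with $\mathcal N_\beta$ for the penalty function determined by $\sigma=-\omega'$. Theorem 15 in the form (23) gives the result. □

*Remarks.* (i) For the inverse barrier $\psi(z)=(-z)^{-r}$ with $r>0$, the function $p(y)$ is a constant times $y^{r/(r+1)}$. Take $q=1$, $a=1$, and $a'=2^{-O(K)}$ in Proposition 13(2). The resulting problems have coefficients of $O(n)$ bits and require $2^{(n-1)/2}$ segments. The same holds for every barrier that is constant far from the boundary, since then $p(y)=O(y)$. By Proposition 13(1), it also holds for the quadratic penalty and the modified barrier.

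(ii) Corollary 16 excludes the entropy function $\omega(s)=s\ln s-s$.

(iii) The exponent $1/2$ of $\Gamma$ in Proposition 14(2) cannot be lowered. Let $p$ be positive, with $\Gamma=\sup p/\inf p$ finite and large. Choose $p(a)\ge\frac12\sup p$ and $p(a')\le2\inf p$. Fix $q$, and let $K$ be the largest integer with $6144\beta^4qQ^K\le\Gamma$. Then $m=O(q\ln\Gamma)$ and $t_*\le24\beta^2/\sup p$. The gap on the path is at most $mt\sup p$, so $O(\ln m)$ halvings lead from $t_*$ to gap $1/2$. These halvings require $(2q)^K$ segments, which is of order $\Gamma^{\ln(2q)/(2\ln(4q))}$. The exponent tends to $1/2$ as $q\to\infty$.

### 4.5. The Exponential Penalty

For $\psi=\exp$ we have $\sigma(y)=-\ln y$, and the large row scalings in (16) are unnecessary. Let $\chi(A)$ be the largest absolute entry of $AA_B^{-1}$ over all nonsingular $n\times n$ row submatrices $A_B$. For totally unimodular $A$, $\chi(A)=1$.

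**Theorem 17.** *Let $\psi=\exp$ and $\beta>1$.*

*(1) There is a constant $C$ such that, for every odd $n\ge3$, some regular problem with $(3n-1)/2$ constraints, coefficients of $O(\ln n)$ bits, and $\chi(A)\le2^{O(n)}$ has the following property. Every continuous curve in $\mathcal N_\beta$ from $t=1$ to gap at most $1/(Cn)$ requires at least $2^{(n-1)/2}/d$ arcs of order $d$.*

*(2) For the same problem, that bound also holds for the curve of minimizers, $0<t\le1$, of the aggregate minimax function*
$$t\ln\Big(e^{c^Tx/t}+\sum_ie^{(c^Tx+g_i(x))/t}\Big).$$

*(3) For every regular problem of size at most $L$, the path can be traced in $\mathcal N_\beta$ from $t=2^L$ to gap at most $2^{-L}$ with $O(\chi(A)L^{O(1)})$ segments.*

*Proof.* (1) Enlarging $\beta$, we may assume that it is an integer at least $2$. Take $q=1$ and $K=(n-1)/2$. Choose an integer $G=O(K)$ with $G\ge12\beta^2\ln(128\beta^2G\,16^K)$, and put
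$$Y_0=\frac1{8\beta},\qquad Y_k=\frac{Y_0}{G\,16^k}\quad(k\ge1).$$
Then $S_0\ge1$ and $S_k\le\ln(128\beta^2G\,16^K)$, so (17) holds.

Dividing the objective and all constraints of (16) by $8\beta G$ leaves $y$ unchanged and divides $t$ and the gap by $8\beta G$. The resulting problem is
$$\min\ \frac{F}{8\beta G}\quad\text{s.t.}\quad-\frac\eta G\le0,\qquad\ell_{kj}\le0.$$
Substitute $w_k=v_k-v_{k+1}/16$, with $v_{K+1}=0$. Then $F=\eta+v_1/16$, and all coefficients have $O(\ln n)$ bits. The two thresholds in Proposition 12 become $t_*\le3\beta/G\le1$ and gap $1/(16\beta G)$, which proves the lower bound.

The quantity $\chi(A)$ is invariant under linear changes of variables. In the variables $\eta/G$, $\xi_k/4$, $w_k$, the matrix is integral with at most three nonzero entries in each row. Two entries are $O(G)$ and the others are $O(1)$. Cramer's rule and Hadamard's inequality give $\chi(A)\le2^{O(n)}$.

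(2) By (18), every dual feasible $y$ has $\|y\|_1\le2Y_0<1/2$. Applying this to $\hat y>0$ shows that $0$ is interior to the convex hull of $c$ and the vectors $c+\nabla g_i$. The aggregate function is therefore coercive. It is also strictly convex, so its minimizer is unique and continuous in $t$.

At the minimizer, $y_i=e^{g_i/t}/(1+\sum_je^{g_j/t})$ is dual feasible, and
$$e^{g_i/t}=\frac{y_i}{1-\|y\|_1}\in[y_i,2y_i].$$
Thus the curve lies in $\mathcal N_2$. Since $e^{g_i/t}\le1$, its gap is at most $mt$. Proposition 12 applies as in item 1.

(3) On the path, $\hat s^T(y-\hat y)=s^T(y-\hat y)=-t\sum_i(y_i-\hat y_i)\ln y_i$. A term on the right is positive only when $y_i$ lies between $1$ and $\hat y_i$. Hence
$$\hat s^Ty\le\hat s^T\hat y+t\sum_i|\hat y_i-1|\,|\ln\hat y_i|.$$
It follows that $\sigma_i\ge-V$ for all $t\le2^L$, where $V\ge1$ is polynomial in $L$. The gap is at most $mVe^Vt$, so polynomially many halvings of $t$ suffice.

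Let $D=\operatorname{diag}(y)$ and $P=A(A^TDA)^{-1}A^TD$, and write $\sigma$ for the vector $(\sigma_i)$. Differentiating $s=t\sigma$ and $A^Ty=-c$ gives $\dot s=\sigma+t\dot\sigma$ and $P\dot\sigma=0$. Since $P\dot s=\dot s$, we obtain
$$t\dot\sigma=P\sigma-\sigma.$$

A weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [23]. Thus $|P_{ij}|\le\chi(A)$. Since $DP$ is symmetric, also $|P_{ij}|\le\chi(A)e^{\sigma_i-\sigma_j}$. Use the first bound when $\sigma_j\le|\sigma_i|+1$ and the second otherwise. In both cases $|P_{ij}\sigma_j|\le\chi(A)(V+|\sigma_i|)$, and so
$$|t\dot\sigma_i|\le2m\chi(A)V(1+|\sigma_i|).$$

By Gronwall's inequality, if $\ln t$ changes by a sufficiently small constant divided by $m\chi(A)V$, then $\sigma_i$ changes by at most $\frac12(1-1/\beta)(1+|\sigma_i|)$. If $|\sigma_i|\le1$, this changes $y_i$ by a factor within $[1/\beta,\beta]$. If $|\sigma_i|>1$, it changes $\sigma_i$ by such a factor. By Proposition 14(1), each halving of $t$ takes $O(m\chi(A)V)$ segments. □

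Items 1 and 3 together show that the factor $\chi(A)$ cannot be replaced by any subpolynomial function of $\chi(A)$.

## 5. Conclusions

Aggregating constraints reduces the cost of one step, but it can make the number of steps along the path exponential, even for linear programs and for predictors of high order. For the separable penalty functions of Assumption 10, the cause is identified exactly: a polynomial bound exists if and only if the complementarity product $y\sigma(y)$ is constant up to polylogarithmic factors. In particular, no such function can both ignore distant constraints and have polynomially traceable paths.

These results concern the geometry of the paths. They do not apply to methods that leave the stated neighborhoods, or to nonseparable barriers that use the matrix $A$ as well as the constraint values, such as that of [24]. Whether long-step Newton methods for the aggregate function can be polynomial is not settled here.

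## References

[1] G. Feng, Z. Lin, and B. Yu, "Existence of an interior pathway to a Karush-Kuhn-Tucker point of a nonconvex programming problem," *Nonlinear Analysis*, vol. 32, pp. 761–768, 1998.

[2] B. Yu, G. C. Feng, and S. L. Zhang, "The aggregate constraint homotopy method for nonconvex nonlinear programming," *Nonlinear Analysis*, vol. 45, pp. 839–847, 2001.

[3] B. W. Kort and D. P. Bertsekas, "A new penalty function algorithm for constrained minimization," in *Proceedings of the IEEE Conference on Decision and Control*, 1972.

[4] X. S. Li, "An aggregate function method for nonlinear programming," *Science in China A*, vol. 34, pp. 1467–1473, 1991.

[5] Z. Zhou and B. Yu, "The flattened aggregate constraint homotopy method for nonlinear programming problems with many nonlinear constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 430932, 2014.

[6] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Mathematical Programming*, vol. 67, pp. 169–187, 1994.

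[7] J. Weed, "An explicit analysis of the entropic penalty in linear programming," in *Proceedings of the Conference on Learning Theory*, 2018.

[8] A. Auslender, R. Cominetti, and M. Haddou, "Asymptotic analysis for penalty and barrier methods in convex and linear programming," *Mathematics of Operations Research*, vol. 22, pp. 43–62, 1997.

[9] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming*, vol. 40, pp. 59–93, 1988.

[10] D. den Hertog, C. Roos, and T. Terlaky, "Inverse barrier methods for linear programming," *RAIRO Operations Research*, vol. 28, pp. 135–163, 1994.

[11] D. Straszak and N. K. Vishnoi, "On a natural dynamics for linear programming," in *Proceedings of Innovations in Theoretical Computer Science*, 2016.

[12] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, pp. 159–175, Academic Press, 1972.

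[13] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics*, vol. 223, pp. 57–90, 1999.

[14] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[15] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *Journal of Computational Geometry*, vol. 3, pp. 168–195, 2012.

[16] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proceedings of the International Conference on Machine Learning*, 2012.

[17] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

[18] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in *Proceedings of the ACM Symposium on Theory of Computing*, 2022.

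[19] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, pp. 1–14, 2008.

[20] M. Telgarsky, "Benefits of depth in neural networks," in *Proceedings of the Conference on Learning Theory*, 2016.

[21] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[22] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[23] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and Its Applications*, vol. 139, pp. 165–170, 1990.

[24] Y. T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves," arXiv:1910.08033, 2019.
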